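# Kernel Approximation via a Fitted Gaussian: Constant-Factor Optimality on Log-Concave Data for the Laplace Kernel and, under Power-Law Covariance, for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukuta and Harada approximate the Gaussian kernel by its eigenfunctions under a Gaussian distribution fitted to the data. These Hermite features avoid the quadratic post-processing of the Nyström method, but their error bound tends to zero only if the data are Gaussian. We compare Hermite features with exact kernel PCA, in the trace norm, for log-concave data with known mean and covariance.

For the Laplace kernel, and for Matérn kernels of smoothness $\nu<1$, we construct $D$ features from the mean and covariance alone. Their error is optimal up to a factor that depends only on $\nu$, for every dimension, covariance, bandwidth and $D$. For the Gaussian kernel, the covariance determines, up to an absolute constant, the narrowest bandwidth at which $D$ features can reach a small fixed error.

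If the principal variances form an infinite power law with exponent greater than one, more is true. The ratio between the $n$-th Gaussian-kernel eigenvalue of the data and that of the fitted model converges to a positive constant. Hermite features selected by their mean square are then optimal for all $D$, up to a factor that depends on the distribution and the bandwidth.

## 1. Introduction

Explicit feature maps make kernel methods usable on large datasets. The best $D$ features are those of kernel PCA, which depend on the entire data distribution. The Nyström method [22] estimates them and applies a $D\times D$ matrix to every input. Random features [19] need no such matrix, but they do not adapt to the data.

Mukuta and Harada [17] took an intermediate route. They fit a Gaussian distribution and use the resulting closed-form eigenfunctions. In their experiments this was competitive with the Nyström method on uniform, Laplace and image data. Their theorem does not explain why, since it adds the $L^1$ distance between the true and fitted densities to the error. The underlying question is how much a feature map can gain from knowing more than the covariance.

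We study this question for log-concave distributions. The class contains the three synthetic distributions of [17] and allows dependent coordinates. We assume neither a wide kernel nor a large effective dimension. The results are as follows.

- The entropy of the Gaussian-kernel spectrum is that of the fitted Gaussian, up to an absolute constant in the bandwidth (Theorem 3.1). The covariance likewise determines the bandwidth that $D$ features can resolve, and Hermite features attain it (Theorem 3.2).
- For the Laplace kernel and Matérn kernels with $\nu<1$, features computed from the covariance are optimal up to a dimension-free factor (Theorem 3.3). The extension to other kernels was left open in [17].
- For the Gaussian kernel and infinite-dimensional data with power-law covariance of exponent greater than one, we find the exact eigenvalue asymptotics relative to the fitted Gaussian. We deduce constant-factor optimality of suitably selected Hermite features (Theorem 3.4).

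All statements concern population quantities. Optimality refers to the trace norm, which is what the proof in [17] controls. We do not claim optimality in the spectral norm.

## 2. Related work

### 2.1. Feature maps and kernel spectra

Leverage-score Nyström sampling [18] has nearly optimal dimension but retains the dense post-processing. Tensor sketches [1] avoid it for the Gaussian kernel on bounded data. They allow a relative error in the large eigenvalues, so their guarantee does not match the error of kernel PCA.

Widom [21] studied eigenvalue asymptotics in fixed dimension, and Zhu *et al.* [24] diagonalized the Gaussian kernel for Gaussian data. Universality theorems for kernel matrices [9, 10] let the effective dimension diverge and take polynomially many samples. Karkada *et al.* [13] observed that a Hermite eigensystem built from the covariance predicts kernel spectra of image data. They proved this for Gaussian data in limits such as that of a wide kernel. Wortsman and Loureiro [23] analyzed polynomial kernels on Gaussian data with power-law covariance; see also [20]. In Theorem 3.4 the data are not Gaussian, the bandwidth is fixed, and unbounded polynomial degrees contribute.

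### 2.2. Log-concave distributions

A random vector in $\mathbb R^d$ or $\ell^2$ is log-concave if its finite-dimensional marginals are. A log-concave variable $Y$ of mean zero and variance one has density at most $1$ and moments bounded by constants depending only on their order. It also satisfies $\Pr(Y>c)\ge c$. We use two deeper results.

**Theorem 2.1** (Klartag and Lehec [14], using Guan [11]). *A log-concave density on $\mathbb R^m$ with covariance $\Sigma$ is at most $C^m/\sqrt{\det\Sigma}$, where $C$ is absolute.*

**Theorem 2.2** (Bizeul, Klartag and Lehec [7]; see also [3]). *There is an absolute constant $P$ such that every log-concave $Z$ with identity covariance and every locally Lipschitz $f$ satisfy*

$$\operatorname{Var}f(Z)\le P\,E|\nabla f(Z)|^2. \tag{1}$$

Theorem 2.2 is a recent preprint result. We use it only to verify the hypothesis of Theorem 3.4. Inequality (1) implies $Ee^{c(f-Ef)}\le2$ for $1$-Lipschitz $f$, where $c=c(P)>0$ [15].

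We also borrow several ideas. Kernel entropy was studied by Bach [2]. The upper bound in Theorem 3.1 is the maximum entropy property of Gaussian states [12]. The entropic reading of Theorem 2.1 is due to Bobkov and Madiman [8]. The relation between Appell polynomials, cumulants and (1) is used in [3, 7].

## 3. Proposed method

### 3.1. Approximation method

Center the input $X$ and rotate it to its principal axes. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots>0$ be the variances. Put $Z_i=X_i/\sigma_i$ and $t_M=\sum_{i>M}\sigma_i^2$, and assume $t_0<\infty$.

Let $T$ be the integral operator of a kernel on $L^2$ of the data distribution, with eigenvalues $\lambda_0(T)\ge\lambda_1(T)\ge\cdots$. The *error* of features $f_1,\dots,f_D$ is the trace norm $\|T-\sum_jf_j\otimes f_j\|_1$. Its minimum, attained by kernel PCA, is

$$e(T,D)=\sum_{n\ge D}\lambda_n(T).$$

This function of $T$ is monotone, concave and unitarily invariant [5].

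Write $T_s$ for the operator of $k_s(x,y)=e^{-s|x-y|^2/2}$. Shrinking or deleting coordinates cannot increase $e(T_s,D)$. Indeed, the original kernel equals the new one times $E_\omega e^{i\langle\omega,x-y\rangle}$ for a Gaussian $\omega$. Its operator is therefore an average of unitary conjugates of the new one.

For each coordinate, define $n_i>0$, $B_i$ and $\ell_i$ by

$$n_i(1+n_i)=s\sigma_i^2,\qquad B_i=\frac{n_i}{1+n_i},\qquad \ell_i=\log\frac1{B_i}.$$

Let $\mathrm{He}_k$ be the monic Hermite polynomials and $h_k=\mathrm{He}_k/\sqrt{k!}$. For a finitely supported multi-index $\alpha$, put

$$\varphi_\alpha(z)=\prod_i(1-B_i^2)^{1/4}B_i^{\alpha_i/2}e^{-n_iz_i^2/2}\,h_{\alpha_i}\!\left(\sqrt{1+2n_i}\,z_i\right). \tag{2}$$

These are the features of [17, 24]. Mehler's formula gives $k_s=\sum_\alpha\varphi_\alpha\otimes\varphi_\alpha$. Under the fitted Gaussian they are orthogonal, with eigenvalues $\lambda_\alpha=B^\alpha\prod_i(1-B_i)$.

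Since $\sum_\alpha\varphi_\alpha(z)^2=1$, we can draw a random $\alpha$ with $\Pr(\alpha\mid Z)=\varphi_\alpha(Z)^2$. The features indexed by a set $A$ then have error exactly $\Pr(\alpha\notin A)$. On $N$ samples the residual Gram matrix is positive semidefinite, so its expected spectral norm is at most $N\Pr(\alpha\notin A)$.

Given $Z=z$, the $\alpha_i$ are independent. For $0\le B_i\xi<1$, Mehler's formula gives

$$E[\xi^{\alpha_i}\mid z]=\sqrt{\frac{1-B_i^2}{1-B_i^2\xi^2}}\exp\left(z_i^2\Big[\frac{(1+2n_i)B_i\xi}{1+B_i\xi}-n_i\Big]\right). \tag{3}$$

Differentiating at $\xi=1$ and using $EZ_i^4\le C$, we obtain

$$E[\alpha_i\mid z]=n_i\frac{B_i+z_i^2}{1+B_i},\qquad E\alpha_i=n_i,\qquad E\alpha_i^2\le Cs\sigma_i^2. \tag{4}$$

### 3.2. Analysis of the approximation error

In this section $c$ and $C$ are positive absolute constants. Let $\operatorname{Ent}(T)=-\operatorname{tr}T\log T$. For a one-dimensional Gaussian of variance $v=n(1+n)$, the entropy of $T_1$ is

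$$g(v)=\log(1+n)+n\ell,\qquad \ell=\log(1+1/n).$$

We have $g'(v)=\ell/(1+2n)$ and $j(v):=vg'(v)=\ell/(2\sinh\ell)$. Hence $g(e^y)$ is increasing and convex in $y$, and

$$c\min(1,v)\le \tfrac12n\ell\le j(v)\le n\ell,\qquad j(av)\ge a\,j(v)\quad(0<a\le1). \tag{5}$$

Put $H_M(s)=\sum_{i\le M}g(s\sigma_i^2)$.

**Theorem 3.1.** *There is an absolute $c_1\in(0,1)$ such that every log-concave $X$ in $\mathbb R^M$ satisfies*

$$H_M(c_1)\le\operatorname{Ent}(T_1)\le H_M(1).$$

*Proof.* The matrix $\Gamma=E\varphi(Z)\varphi(Z)^{\top}$ has the same nonzero spectrum as $T_1$. Define

$$L=\sum_{i\le M}\log(1+n_i),\qquad \Lambda(\alpha)=\sum_{i\le M}\alpha_i\ell_i,\qquad J=\sum_{i\le M}n_i\ell_i. \tag{6}$$

Then $\lambda_\alpha=e^{-L-\Lambda(\alpha)}$ and $H_M(1)=L+J$. Nonnegativity of relative entropy shows that every positive $\Gamma'$ of trace one satisfies

$$\operatorname{Ent}(\Gamma')\le L+\sum_\alpha\Gamma'_{\alpha\alpha}\Lambda(\alpha). \tag{7}$$

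Taking $\Gamma'=\Gamma$ and using (4) proves the upper bound.

For the lower bound, we first show that the entropy is at least $g(cv)$ in dimension one, where $v$ is the variance. The density is at most $v^{-1/2}$, so $\lambda_0(T_1)\le\sqrt{2\pi/v}$. Since $g(v)\le1+\log(1+\sqrt v)$, this proves the claim for $v$ above an absolute constant $v_0$.

For $v\le v_0$, the Paley–Zygmund inequality gives $\lambda_0(T_1)^2\le Ee^{-(X-X')^2}\le1-2c'v$, where $X'$ is an independent copy. We may assume $c'v_0\le1/2$. The spectrum is then majorized by $(1-c'v,c'v)$, so its entropy is at least $c'v\log(1/(c'v))$. The claim follows because $g(v)\le Cv\log(1/v)$ for $v\le1/2$.

Concavity of conditional entropy [16] implies

$$\operatorname{Ent}(E[\Gamma'\otimes\Gamma''])\ge\operatorname{Ent}(E\Gamma')+E\operatorname{Ent}(\Gamma'')$$

for random positive operators of trace one whose averages have finite entropy. Apply this to one coordinate at a time, conditioning on the preceding coordinates. The conditional laws are log-concave. With $v_i=\operatorname{Var}(X_i\mid X_{<i})$ and $a_i=E\log v_i$, Jensen's inequality gives

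$$\operatorname{Ent}(T_1)\ge\sum_iE\,g(cv_i)\ge\sum_ig(ce^{a_i}).$$

The differential entropy of $X_{\le m}$ is at most $\frac12\sum_{i\le m}(a_i+\log2\pi e)$ by the chain rule. By Theorem 2.1 it is at least $\sum_{i\le m}\log\sigma_i-Cm$. Thus $\sum_{i\le m}(a_i-b_i)\ge0$ for every $m$, where $b_i=\log(c'\sigma_i^2)$ and $c'$ is a small constant.

Let $F(y)=g(ce^y)$. The numbers $F'(b_i)$ are positive and nonincreasing. Convexity and summation by parts give

$$\sum_i\big(F(a_i)-F(b_i)\big)\ge\sum_iF'(b_i)(a_i-b_i)\ge0.\qquad\square$$

We now pass from entropy to a number of features. Define

$$H(s)=\min\{H_M(s):st_M\le1\},\qquad s_D=\sup\{s:H(s)\le\log D\}. \tag{8}$$

The function $H$ is nondecreasing, and $1/t_0\le s_D<\infty$. Both depend only on the covariance.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that the following holds for every log-concave $X$ and every $D\ge1$.*

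1. *For every $s>0$, at most $D$ of the features (2), selected from the covariance alone, approximate $k_s$ with error at most $Cs/s_D$.*
2. *If $s\ge Cs_D$, then $e(T_s,D)\ge c$.*

*Proof.* **Part 1.** Rescale so that $s_D=2$; we may assume $s\le1$. Choose $M$ with $t_M\le1$ and $H_M(1)\le\log D$. Form the quantities (6) for $k_1$, and let $A$ consist of the $\alpha$ supported on $\{1,\dots,M\}$ with $\Lambda(\alpha)\le J$. The numbers $e^{-L-\Lambda(\alpha)}$ sum to one over multi-indices with this support and are at least $1/D$ on $A$. Hence $|A|\le D$.

Draw $\alpha$ using the features of $k_s$. By (4), it has a nonzero entry beyond $M$ with probability at most $st_M\le s$. The terms of $\Lambda(\alpha)$ with $\sigma_i\le1$ have total mean at most $s\sum\sigma_i^2\ell_i\le2sJ$. The sum of the other terms has $L^2$ norm at most $C\sqrt s\sum\sigma_i\ell_i\le C\sqrt sJ$. Markov's inequality gives $\Pr(\alpha\notin A)\le Cs$.

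**Part 2.** By scaling, it suffices to prove that $e(T_1,D)\le\varepsilon$ implies $s_D\ge c$, for a small absolute $\varepsilon$. This is clear if $t_0\le2$, so assume $t_0>2$.

Let $m=\#\{i:\sigma_i>1\}$ and $V=\prod_{i\le m}\sigma_i$. If $t_m\le1$, put $\delta=1$. Otherwise choose $\delta\le1$ with $\sum_{i>m}\min(\sigma_i^2,\delta)=1$. Let $M=\#\{i:\sigma_i^2>\delta\}$, so that $t_M\le1$. With the notation (6), inequality (5) gives

$$J\ge c(m+1),\qquad H_M(1)\le\log V+CJ. \tag{9}$$

Fix a large absolute constant $C_0$ and consider two cases.

*Case 1: $\log(1/\delta)\ge C_0J$.* Shrink the coordinates beyond $m$ to a vector $X'$ with variances $\min(\sigma_i^2,\delta)$. The resulting operator dominates the operator $T'$ with kernel

$$k_1(x_{\le m},y_{\le m})\,e^{-(|x'|^2+|y'|^2)/2}\langle x',y'\rangle.$$

Since $E|X'|^2=1$ and $E|X'|^4\le C$, we have $\operatorname{tr}T'=E|X'|^2e^{-|X'|^2}\ge c$.

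Let $f$ be the density of $X_{\le m}$. Young's convolution inequality and conditional Cauchy–Schwarz give

$$\|T'\|\le(2\pi)^{m/2}\sup_{a,\,|u|=1}f(a)\,E[\langle X',u\rangle^2\mid X_{\le m}=a].$$

The variance of $\langle X',u\rangle$ is at most $\delta$. Let $Y$ be its standardization. By Prékopa's theorem, $a\mapsto f(a)E[Y_+^2\mid X_{\le m}=a]$ is log-concave, and its integral is at most one. The one-dimensional facts in Section 2.2 give

$$E\,Y_+^2(\langle Z_{\le m},v\rangle-b)^2\ge c$$

for every unit vector $v$ and real $b$. After normalization, this function therefore has covariance at least $c\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$. Theorem 2.1 bounds it by $C^m/V$. The same holds for $Y_-$.

Hence $\|T'\|\le C^{m+1}\delta/V$, which is also immediate when $m=0$. It follows that $\varepsilon\ge c-DC^{m+1}\delta/V$. For small $\varepsilon$ and large $C_0$, (9) yields

$$\log D\ge\log V+C_0J-C(m+1)\ge H_M(1).$$

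Thus $s_D\ge1$.

*Case 2: $\log(1/\delta)<C_0J$.* Delete the coordinates beyond $M$. Now $\max_{i\le M}\ell_i\le CJ$. Conditional independence and (4) give

$$E\Lambda(\alpha)^2\le CJ^2+C\sum_{i\le M}\ell_i^2n_i(1+n_i)\le CJ^2.$$

Let $\varepsilon'=e(\Gamma,D)\le\varepsilon$, and write $\varepsilon'\Gamma'$ for the part of $\Gamma$ outside its first $D$ eigenvectors. Since $0\preceq\varepsilon'\Gamma'\preceq\Gamma$, inequality (7) and Cauchy–Schwarz give $\varepsilon'\operatorname{Ent}(\Gamma')\le\varepsilon'L+C\sqrt\varepsilon J$. The binary entropy of $\varepsilon'$ is also at most $C\sqrt\varepsilon J$, by (9). Theorem 3.1 now gives

$$H_M(c_1)\le(1-\varepsilon')\log D+\varepsilon'L+C\sqrt\varepsilon J.$$

By (5), $L\le H_M(1)\le H_M(c_1)+CJ$. Therefore $H_M(c_1)\le\log D+C\sqrt\varepsilon J$. Again by (5), $H_M(c_1/2)\le H_M(c_1)-cJ$. For small $\varepsilon$ we conclude that $s_D\ge c_1/2$. $\square$

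### 3.3. Laplace and Matérn case

Consider $k=\int k_s\,d\pi(s)$, where $\pi$ is a probability measure satisfying

$$c\min(1,s^{-\nu})\le\pi((s,\infty))\le C\min(1,s^{-\nu}),\qquad 0<\nu<1. \tag{10}$$

The Matérn kernel of smoothness $\nu$ has this form, with $\pi$ an inverse gamma law of shape $\nu$. The Laplace kernel $e^{-|x-y|}$ is the case $\nu=1/2$. Every bandwidth is covered by rescaling $X$.

**Theorem 3.3.** *Assume (10), and let $T$ be the operator of $k$. For every log-concave $X$ and every $D\ge1$,*

$$c\min(1,s_D^{-\nu})\le e(T,D)\le C\min(1,s_D^{-\nu}).$$

*The upper bound is attained by at most $D$ scalar multiples of the features (2), at various $s\ge0$, chosen from the covariance alone. The constants depend only on $\nu$ and the constants in (10).*

*Proof.* Concavity gives $e(T,D)\ge\int e(T_s,D)\,d\pi(s)$. Theorem 3.2 then proves the lower bound. For the upper bound we need two estimates. Put $d(s)=\sum_i\min(1,s\sigma_i^2)$.

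First, if $s'\ge s$ and $st_0\ge2$, then

$$H(s')\ge H(s)+c\,d(s)\log(s'/s). \tag{11}$$

To see this, take the least $M$ with $st_M\le1$. Then $H(s')\ge H_M(s')$ and $\sum_{i\le M}\min(1,s\sigma_i^2)\ge\max(1,d(s)-1)$. Now apply convexity and (5).

Second, for each integer $q\ge1$,

$$\|\partial_u^qT_u\|_1\le C_q\,(d(s)/s)^q \tag{12}$$

for $u\in[s/2,s]$, and for all $u\in[0,s]$ if $st_0\le4$. To prove this, factor out the $m\le d(s)$ coordinates with $s\sigma_i^2>4$; there are none if $st_0\le4$. Their kernel is $\int e^{i\langle\omega,x-y\rangle}p_u(\omega)\,d\omega$, where $p_u$ is the $N(0,uI_m)$ density, and $\int|\partial_u^jp_u|\le C_j(m/s)^j$.

On the remaining coordinates, $E|X|^2\le4d(s)/s$. The $j$-th derivative of their kernel is a combination of terms

$$|x|^{2a}|y|^{2b}\langle x,y\rangle^lk_u(x,y),\qquad a+b+l=j.$$

Each term is an inner product of Hilbert-space vectors of norms $|x|^{2a+l}$ and $|y|^{2b+l}$. Its trace norm is at most the product of their $L^2$ norms, which is at most $C_j(d(s)/s)^j$. Multiplication by $e^{i\langle\omega,x-y\rangle}$ preserves the trace norm, so Leibniz's rule proves (12).

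Let $\eta=(1-\nu)/2$. We fix a large integer $q$, and then a large $R_0$, below. If $s_D\le1$, use no features. If $s_Dt_0<2R_0$, use the constant feature $1$. By (12), its error is at most $C\int\min(1,ut_0)\,d\pi\le Ct_0^\nu\le Cs_D^{-\nu}$.

Otherwise, discard the scales above $s_D/R_0$, at a cost of $Cs_D^{-\nu}$. Consider $s=s_D/R$ for $R=R_0,2R_0,4R_0,\dots$, as long as $st_0\ge2$. Associate with $s$ the interval $I=(s/2,s]$, except that the last interval is $[0,s]$.

Divide $I$ into $\lceil d(s)^2R^{1/(q-1)}\rceil$ equal pieces. On each piece, replace $\pi$ by its Gauss quadrature rule. This rule has at most $q$ nodes and positive weights, and is exact through degree $2q-1$. On a piece with left endpoint $a$ and length $h$, we have $(u-a)^q\le uh^{q-1}$. Taylor's theorem and (12) therefore bound the quadrature error on $I$ by $Cs_D^{-1}\int_Iu\,d\pi$.

Put $s'=s_DR^{-\eta}$ and $D'=\lceil e^{H(s')}\rceil$. Then $s_{D'}\ge s'$, and (11) gives $D'\le2DR^{-c\eta d(s)}$. At each node $u$, use the at most $D'$ features of Theorem 3.2, multiplied by the square root of the node's weight. Their unweighted error is at most $Cu/s'$. The total error on $I$ is thus at most

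$$\frac C{s'}\int_Iu\,d\pi\le\frac{Cs^{1-\nu}}{s'}=Cs_D^{-\nu}R^{-\eta},$$

which sums to $Cs_D^{-\nu}$. The number of features is at most

$$4qD\sum_Rd(s)^2R^{1/(q-1)-c\eta d(s)}.$$

Since $d(s)\ge1$, this is at most $D$ when $1/(q-1)<c\eta/2$ and $R_0$ is large. $\square$

### 3.4. Power-law case

We return to the Gaussian kernel and let the error tend to zero at a fixed bandwidth. Absorb the bandwidth into $X$ and write $T=T_1$. Let $\lambda_n^G$ be the eigenvalues $\lambda_\alpha$ in decreasing order. Let $T_{\le r}$ and $T^G_{\le r}$ be the operators for the first $r$ coordinates of the data and of the fitted Gaussian.

**Theorem 3.4.** *Suppose that $i^\beta\sigma_i^2$, $i=1,2,\dots$, is slowly varying for some $\beta>1$. Suppose that all finite marginals of $Z$ satisfy (1) with a common $P$, as is the case for log-concave $X$. Then the limit*

$$K=\lim_{r\to\infty}\frac{\operatorname{tr}(T_{\le r})^{1/\beta}}{\operatorname{tr}(T^G_{\le r})^{1/\beta}}$$

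*exists in $(0,\infty)$, and the following statements hold.*

1. *$\lambda_n(T)/\lambda_n^G\to K^\beta$ as $n\to\infty$.*
2. *The $D$ features with the largest values of $E\varphi_\alpha(Z)^2$ have error at most $C\,e(T,D)$.*
3. *Let $A$ index the $D$ largest $\lambda_\alpha$, as in [17]. For each $\delta>0$ there is an event $\Omega$, independent of $D$, with $\Pr(\Omega)\ge1-\delta$ and $E[1_\Omega\sum_{\alpha\notin A}\varphi_\alpha^2]\le C_\delta\,e(T,D)$.*

*The constants depend on the distribution but not on $D$.*

The proof shows that the coordinates beyond a large $r$ can be replaced by independent Gaussians, with a small relative effect on the whole tail of the spectrum.

Put $\vartheta=1/\beta$ and

$$\mathcal N(T,\tau)=\operatorname{tr}\min(T/\tau,1),\qquad \mathcal N(\tau)=\sum_\alpha\min(\lambda_\alpha/\tau,1).$$

The function $\mathcal N(T,\tau)$ is monotone and subadditive in $T$. It is at most $\sum_\alpha\min(T_{\alpha\alpha}/\tau,1)$ in any orthonormal basis. A perturbation $\Delta$ changes it by at most $\min(\operatorname{rank}\Delta,\|\Delta\|_1/\tau)$ [5].

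Choose $\beta'\in(1,\beta)$ close to $\beta$ and $\theta_0<\theta<\vartheta$ close to $\vartheta$. With $\zeta=\theta_0/(1-\theta_0)$, we can arrange that

$$\beta\theta>0.98,\qquad(\beta'-1)\zeta>0.99,\qquad\beta'\zeta>1.$$

Put $p_i=i^{-0.98}$ and $u_i=i^{-0.1}$. For large $i$ we have $B_i^\theta\le p_i$ and $\log(1+2n_i)\le u_i$. Constants below may depend on $P\ge1$ and on the variances.

The first lemma is a counting result of the type studied by Bell [4]. We prove it with Chebyshev's identity from prime number theory.

**Lemma 3.5.** *The function $\#\{\alpha:\lambda_\alpha>\tau\}$ is regularly varying at zero with index $-\vartheta$.*

*Proof.* The function $M(x)=\#\{i:B_i^{-1}\le x\}$ is regularly varying with index $\vartheta$. So is

$$\Psi(x)=\sum_{i,k\ge1:\ B_i^{-k}\le x}\ell_i\sim M(x)\log x.$$

Let $N(x)=\#\{\alpha:B^{-\alpha}\le x\}$. For every $a>\vartheta$ we have $M(x)\le N(x)\le x^a\prod_i(1-B_i^a)^{-1}$. Hence $N(x)=x^{\vartheta+o(1)}$, and

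$$N(x)\log x\sim\sum_{B^{-\alpha}\le x}\log B^{-\alpha}=\sum_\gamma\Psi(xB^\gamma).$$

For fixed $y$, the terms with $xB^\gamma\le y$ contribute $O(N(x))$, which is negligible. Replacing $x$ by $bx$ multiplies each other term by a factor that tends uniformly to $b^\vartheta$ as $y\to\infty$. Thus $N(bx)/N(x)\to b^\vartheta$. $\square$

By Karamata's theorem [6], both $\mathcal N(\tau)$ and $\sum_\alpha\min(\lambda_\alpha/\tau,(\lambda_\alpha/\tau)^\theta)$ are asymptotic to multiples of this counting function. The multiples depend only on $\beta$ and $\theta$. Consequently, for $\tau>0$ and $0<b\le1$,

$$\sum_\alpha\min\big(\lambda_\alpha/\tau,(\lambda_\alpha/\tau)^\theta\big)\le C\mathcal N(\tau),\qquad\mathcal N(\tau/b)\le Cb^\theta\mathcal N(\tau). \tag{13}$$

The same reasoning applies after finitely many coordinates are deleted.

For multi-indices $\gamma$ supported beyond a large $m$, put

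$$W_\gamma(\tau)=\min\big(B^\gamma/\tau,(B^\gamma/\tau)^\theta\big),\qquad S=\sum_\gamma W_\gamma(\tau)\le C\mathcal N(\tau).$$

These weights satisfy $W_{\gamma+e_i}\le p_iW_\gamma$.

Call $\gamma$ *sparse* if its entries are $0$ or $1$ and $\sum_i\gamma_iu_i\le1$. We identify a sparse $\gamma$ with its support. Call $\kappa$ *admissible* if $\kappa_i\le2$ and $\sum_i\kappa_iu_i\le2$. For sequences indexed by the admissible $\kappa$ supported beyond $m$, define

$$\|\eta\|^2=\sum_\kappa\big(2\sqrt{p/u}\big)^\kappa\eta_\kappa^2,\qquad\eta(f)_\kappa=E[f\,\mathrm{He}_\kappa(Z)].$$

For sparse $\gamma,\gamma'$, put

$$G(\eta)_{\gamma\gamma'}=\sum_{I\subset\gamma\cap\gamma'}\eta_{(\gamma\triangle\gamma')+2I}.$$

Since $z^2=1+\mathrm{He}_2(z)$, we have $G(\eta(f))_{\gamma\gamma'}=E[fZ^\gamma Z^{\gamma'}]$. If $\delta_0$ is the indicator of $\kappa=0$, then $G(\delta_0)$ is the identity.

**Lemma 3.6.** *For large $m$, every square-integrable function $f$ of $X$, and every sequence $\eta$,*

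$$\|\eta(f)\|\le C\|f\|_2,\qquad\|\eta(1)-\delta_0\|\le Cm^{-0.01},\qquad\|W^{1/2}G(\eta)W^{1/2}\|_1\le2S\|\eta\|.$$

*Proof.* It suffices to treat finitely many coordinates beyond $m$. Define the Appell tensors by

$$\frac{e^{\langle x,z\rangle}}{Ee^{\langle x,Z\rangle}}=\sum_j\frac{\langle A_j(z),x^{\otimes j}\rangle}{j!}.$$

For $j\ge1$ and a symmetric tensor $V$, we have $EA_j(Z)=0$ and $\partial_i\langle A_j,V\rangle=j\langle A_{j-1},V(e_i,\cdot)\rangle$. Iterating (1) gives $E\langle A_j,V\rangle^2\le P^jj!^2|V|^2$. By duality,

$$|E[fA_j]|/j!\le P^{j/2}\|f\|_2. \tag{14}$$

Put $w_i=8i^{-0.34}$. For a homogeneous polynomial $F$, let $|F|_w$ be the Euclidean norm of the symmetric coefficient tensor of $F((\sqrt{w_i}x_i)_i)$. This norm is submultiplicative, because symmetrization is an orthogonal projection.

Let $K_j$ be the degree-$j$ part of $\log Ee^{\langle x,Z\rangle}$. Differentiate in $x_i$ and apply (14) with $f=Z_i$. This shows that each slice of the coefficient tensor of $K_j$ has norm at most $P^{(j-1)/2}/j$. Grouping the entries by their smallest index gives $|K_j|_w^2\le\sum_{i>m}(Pw_i)^j$. Hence $\sum_{j\ge3}|K_j|_w\le Cm^{-0.01}$.

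As formal series,

$$E\big[fe^{\langle x,Z\rangle-|x|^2/2}\big]=\Big(\sum_j\frac{\langle E[fA_j],x^{\otimes j}\rangle}{j!}\Big)\exp\sum_{j\ge3}K_j(x).$$

The norms of the homogeneous parts on the right sum to at most $C\|f\|_2$. For $f=1$, those of positive degree sum to at most $Cm^{-0.01}$. The degree-$j$ part on the left has squared norm

$$\sum_{|\kappa|=j}\frac{(Ef\,\mathrm{He}_\kappa)^2\,w^\kappa}{\kappa!\,j!}.$$

For admissible $\kappa$ we have $\kappa!\le2^j$, and the AM–GM inequality gives $j!\,u^\kappa\le2^j$. Since $wu/4=2\sqrt{p/u}$, the first two claims follow.

Hölder's inequality for Schatten norms gives

$$\|W^{1/2}GW^{1/2}\|_1^2\le S\sum_{\gamma,\gamma'}\sqrt{W_\gamma W_{\gamma'}}\,G_{\gamma\gamma'}^2.$$

Write $\kappa=(\gamma\triangle\gamma')+2I$ and $\gamma_0=(\gamma\cap\gamma')\setminus I$. Since $\sum_{I\subset\gamma}u^I\le e$, Cauchy–Schwarz gives $G_{\gamma\gamma'}^2\le e\sum_Iu^{-\kappa/2}\eta_\kappa^2$. Also $\sqrt{W_\gamma W_{\gamma'}}\le W_{\gamma_0}p^{\kappa/2}$. Each pair $(\gamma_0,\kappa)$ arises from at most $2^{|\kappa|}$ triples $(\gamma,\gamma',I)$. The double sum is therefore at most $eS\|\eta\|^2$. $\square$

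Next we control the indices that are not sparse. Let $\mathcal K_m$ consist of the $\alpha$ whose first $m$ entries are at most $m$ and whose remaining part is sparse.

**Lemma 3.7.** *There are $C$ and $\varepsilon_m\to0$, depending only on $P$ and the variances, such that for all $\tau>0$,*

$$\sum_\alpha\min(E\varphi_\alpha^2/\tau,1)\le C\mathcal N(\tau),\qquad\sum_{\alpha\notin\mathcal K_m}\min(E\varphi_\alpha^2/\tau,1)\le\varepsilon_m\mathcal N(\tau).$$

*Proof.* For integers $t$, let

$$\Omega_t=\{|Z_j|\le t+j^{0.02}\ \text{ and }\ |Z_{\le j}|\le t+2\sqrt j\ \text{ for all }j\}.$$

Concentration gives $\Pr(\Omega_t^c)\le Ce^{-ct}$. Fix a large $t_*$. Put $F_{t_*}=\Omega_{t_*}$ and $F_t=\Omega_t\setminus\Omega_{t-1}$ for $t>t_*$. We treat each $F_t$ separately, writing $\alpha=a+\gamma$ with $a$ supported on the first $r=t^{50}$ coordinates and $\gamma$ on the rest.

*The first $r$ coordinates.* Let $\chi_a$ be the product (2) over $i\le r$, and put $c_a=E[1_{F_t}\chi_a^2]$. Fix $1<b<\min(\beta',2)$. Put $v_i=1/\max(i,t^b)$ and $\xi_i=1+v_i/B_i$. By (3) and summation by parts, on $\Omega_t$ we have

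$$\log\sum_a\chi_a^2\xi^a\le C\sum_{i\le r}v_i(1+Z_i^2)\le C(t^{2-b}+\log t)=o(t).$$

Since $B_i\le Ci^{-\beta'}$, we also have

$$\log\sum_a\xi^{-\zeta a}\le C\log t\sum_{i\le r}\min\big(1,(B_i/v_i)^\zeta\big)\le C(t^{b/\beta'}+t^{1/2})\log t=o(t).$$

Hölder's inequality now gives

$$\sum_ac_a^{\theta_0}\le\Big(\sum_ac_a\xi^a\Big)^{\theta_0}\Big(\sum_a\xi^{-\zeta a}\Big)^{1-\theta_0}\le Ce^{-ct}. \tag{15}$$

For fixed $t$, the same inequality shows that the part with $\max_ia_i>m$ tends to zero as $m\to\infty$, uniformly in the distribution.

*The remaining coordinates.* Let $y_i=\sqrt{1+2n_i}\,Z_i$. For any value of the threshold in $W$, put $U=\sum_\gamma W_\gamma h_\gamma(y)^2$. The following estimates are first made for finite boxes of multi-indices and then extended by monotone convergence.

The Hermite recurrence gives $|h_k(y)|\le(1+|y|)^k$. On $\Omega_t$, the terms of $U$ with $\gamma_i=k$ therefore sum to at most

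$$p_i^kh_k(y_i)^2U\le(Ci^{-0.94})^kU.$$

If the part of $\gamma$ beyond $m\ge r$ is not sparse, then $\sum_{i>m}(u_i1_{\gamma_i=1}+1_{\gamma_i\ge2})\ge1$. Summing the preceding bound, and including the terms with an entry above $m$, gives

$$\sum_{\gamma\notin\mathcal K_m}W_\gamma h_\gamma(y)^2\le Cm^{-0.04}U\ \text{ on }\Omega_t,\qquad\sum_{\gamma\notin\mathcal K_m}W_\gamma\le Cm^{-0.04}S. \tag{16}$$

The second bound is the same calculation with $h_k$ replaced by $1$.

Taking $m=r$ shows that $U\le2eQ$ on $\Omega_t$, where $Q=\sum_{\gamma\text{ sparse}}W_\gamma Z^{2\gamma}$. Lemma 3.6 gives $EQ\le CS$. The derivatives $Q_i=\partial Q/\partial(z_i^2)$ satisfy $Q_i\le p_iQ$ and $\sum_iu_iz_i^2Q_i\le Q$. Hence

$$|\nabla\log Q|^2=4\sum_iz_i^2Q_i^2/Q^2\le4r^{-0.88}.$$

Define $q$ by $\theta(1-1/q)=\theta_0$. For large $t_*$, concentration and Jensen's inequality give $EQ^q\le2(EQ)^q$. Thus

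$$\|1_{\Omega_t}U\|_q\le CS. \tag{17}$$

*Combining the two parts.* Fix $a$ with $c_a>0$. Put $\tilde c=c_a^{1-1/q}$ and use the weights $W_\gamma(\tau/\tilde c)$. We have $\varphi_{a+\gamma}^2\le\chi_a^2B^\gamma h_\gamma(y)^2$. The inequality $\min(xx',1)\le\min(x,1)(1+x')$ gives

$$\sum_\gamma\min\big(E[1_{F_t}\varphi_{a+\gamma}^2]/\tau,1\big)\le S+\frac{E[1_{F_t}\chi_a^2U]}{\tilde c}\le CS\le Cc_a^{\theta_0}\mathcal N(\tau).$$

Here we used $\chi_a^2\le1$, Hölder's inequality, (17) and (13). Summing over $a$ and $t$ with (15) proves the first claim.

For fixed $t$, restricting to $\alpha\notin\mathcal K_m$ gives a bound $o(1)\mathcal N(\tau)$ as $m\to\infty$. This follows from (16) and the remark after (15). Dominated convergence in $t$ proves the second claim. $\square$

*Proof of Theorem 3.4.* Let $\mu$ be the law of $Z$. Let $\mu_r$ be the law obtained by replacing the coordinates beyond $r$ with independent standard Gaussians, and let $T^{(r)}$ be its kernel operator. By tensorization, $\mu_r$ satisfies (1) with the same $P$.

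*Comparison.* We claim that

$$\lim_{r\to\infty}\ \sup_{\tau>0}\frac{|\mathcal N(T,\tau)-\mathcal N(T^{(r)},\tau)|}{\mathcal N(\tau)}=0. \tag{18}$$

By Lemma 3.7, keeping only the features in $\mathcal K_m$ changes each term of the numerator by at most $\varepsilon_m\mathcal N(\tau)$. The retained features are $\varphi_a\sqrt{b_\gamma}\,z^\gamma$, where $a$ ranges over a finite set, $\gamma$ is sparse, and

$$b_\gamma=(B(1+2n))^\gamma\in[B^\gamma,eB^\gamma].$$

For $R\ge1$, replace $b_\gamma$ by $\min(b_\gamma,R\tau)$, which is at most $eR\tau W_\gamma(\tau)$. By (13), this perturbation has rank at most $C_mR^{-\theta}\mathcal N(\tau)$. Now apply Lemma 3.6 to each block $(a,a')$ of the two Gram matrices. The ratio in (18) is at most

$$2\varepsilon_m+C_mR^{-\theta}+C_mR\max_{a,a'}\|\eta^\mu(\varphi_a\varphi_{a'})-\eta^{\mu_r}(\varphi_a\varphi_{a'})\|.$$

Let $f=\varphi_a\varphi_{a'}$, and obtain $f_r$ by dropping its factors beyond $r\ge m$. The dropped product is the conditional probability that $\alpha_i=0$ for all $i>r$. Thus $E(f-f_r)^2\le\sum_{i>r}n_i\to0$ under both laws. Moreover, $\eta^{\mu_r}(f_r)$ is the restriction of $\eta^\mu(f_r)$ to multi-indices supported on the first $r$ coordinates. Lemma 3.6 therefore shows that the last norm tends to zero. Letting $r$, $R$ and $m$ tend to infinity in this order proves (18).

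*The limit.* Let $\mathcal N_{>r}$ be the function $\mathcal N$ for the Gaussian coordinates beyond $r$. By independence,

$$\mathcal N(T^{(r)},\tau)=\sum_j\mathcal N_{>r}\big(\tau/\lambda_j(T_{\le r})\big)\sim\mathcal N_{>r}(\tau)\operatorname{tr}(T_{\le r})^\vartheta\qquad(\tau\to0). \tag{19}$$

Dominated convergence applies by (13), because $\sum_j\lambda_j(T_{\le r})^\theta<\infty$. To verify this, truncate the Taylor series of $e^{\langle x,y\rangle}$ at degree $k$. This uses at most $(k+1)^r$ features and has error $\Pr(\mathrm{Poisson}(|X_{\le r}|^2)>k)\le Ce^{-c\sqrt k}$.

Equation (19) also holds for the fitted Gaussian. Together with (18), it shows that the finite limit $K$ exists and that $\mathcal N(T,\tau)/\mathcal N(\tau)\to K$.

*Positivity.* Fix a small $\varepsilon$. Since $\varphi_0>0$ almost surely, Lemma 3.6 lets us choose a large $m$ and $c_0\in(0,1)$ such that $f=1_{\{\varphi_0^2\ge c_0\}}$ satisfies $\|\eta(f)-\delta_0\|\le\varepsilon$.

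Keep only the sparse features supported beyond $m$, and lower $b_\gamma$ to $\min(B^\gamma,\tau)$. Their Gram matrix decreases further when $\varphi_0^2$ is replaced by $c_0f$. Lemma 3.6 and the calculation giving the second bound in (16) yield

$$\mathcal N(T,\tau)\ge c_0\Big(\sum_\gamma\min(B^\gamma/\tau,1)-(2\varepsilon+Cm^{-0.04})S\Big),$$

where the sum runs over all $\gamma$ supported beyond $m$. As $\tau\to0$, the ratio of $S$ to this sum tends to a constant independent of $m$. Hence $\mathcal N(T,\tau)\ge\frac12c_0\mathcal N_{>m}(\tau)$ for small $\tau$. The Gaussian case of (19) gives $K>0$.

*The three statements.* We have $\tau\mathcal N(T,\tau)=\int_0^\tau\#\{n:\lambda_n(T)>u\}\,du$. The monotone density theorem and asymptotic inversion [6] give statement 1. They also give $e(T,D)\asymp D\lambda_D^G$.

For statement 2, choose $\tau$ with $C\mathcal N(\tau)=D$, where $C$ is the constant in Lemma 3.7. At most $D$ features have mean square above $\tau$, and the others have total mean square at most $D\tau$. Regular variation gives $\tau\asymp\lambda_D^G$.

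For statement 3, take $\Omega=\Omega_t$ with $t$ large, and put $\tau=\lambda_D^G$. In the notation of Lemma 3.7,

$$\sum_{\alpha\notin A}\varphi_\alpha^2\le C\tau\,U\sum_aB^{\theta a}h_a(y)^2.$$

By Mehler's formula, the last sum is bounded on $\Omega_t$. By (17), the expectation on $\Omega_t$ is at most $C_t\tau\mathcal N(\tau)\le C_t'\,e(T,D)$. $\square$

## 4. Examples

### 4.1. Isotropic data

Let $\sigma_i^2=1/d$ for $i\le d$, which is the scaling of [17] up to a constant. Then $H(s)\asymp s\log(ed/s)$ for $2\le s\le d$, and $H(s)=\frac d2\log(s/d)+O(d)$ for $s>d$. For the Laplace kernel, Theorem 3.3 gives

$$e(T,D)\asymp\begin{cases}\left(1+\dfrac{\log D}{\log(2+d/\log D)}\right)^{-1/2},&2\le D\le e^d,\\[2ex] d^{-1/2}D^{-1/d},&D\ge e^d.\end{cases}$$

The constants are absolute. The formula holds for the Gaussian, uniform and Laplace distributions, and for every other log-concave distribution with this covariance.

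### 4.2. Power-law data

Let $X$ be log-concave with $\sigma_i^2=i^{-\beta}$, where $\beta>1$. Then $H(s)\asymp s^{1/\beta}$ for large $s$. The optimal error for the Laplace kernel is therefore of order $(\log D)^{-\beta/2}$. For the Gaussian kernel it is $D^{1-\beta+o(1)}$, and Theorem 3.4 shows that the fitted Gaussian also predicts the subpolynomial factor up to a constant.

The exceptional event in statement 3 cannot be removed. Suppose that $Z_1$ has a Laplace distribution. The selection rule of [17] keeps only indices with $\alpha_1\le C\log D$. By (3) with $\xi=1/2$,

$$\Pr(\alpha_1\le k\mid z)\le C2^ke^{-cz_1^2}.$$

The mean error of that rule is thus at least $\frac12\Pr(|Z_1|\ge C'\sqrt{\log D})\ge e^{-C''\sqrt{\log D}}$ for large $D$. Selecting the same functions by their mean square restores the optimal polynomial rate.

## 5. Conclusion

On log-concave data, Hermite features need no dense post-processing to come within a constant factor of kernel PCA in two settings. For the Laplace kernel and Matérn kernels with $\nu<1$, the factor is uniform over dimensions and covariances. For the Gaussian kernel with power-law covariance, it depends on the distribution but not on the number of features. In the latter setting, all non-Gaussian structure affects the asymptotic spectrum through the single constant $K$.

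Two questions remain. The first is whether Theorem 3.3 extends to smoother Matérn kernels, for which the bound $Cs/s_D$ in Theorem 3.2 is too weak. The second is how many samples are needed to estimate the covariance and the mean squares well enough to retain these guarantees.
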